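# COPE: Certified Optimism with Pessimistic Execution for Minimax Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an episodic constrained Markov decision process (CMDP) with unknown transitions and costs, in which the expected constraint cost must stay below a budget $\bar C$ in every one of $K$ episodes. There are $S$ states and $A$ actions, and episodes have length $H$. The learner holds a baseline policy with safety margin $\gamma$. The best achievable margin $\rho\ge\gamma$ is unknown. We show that, for $\bar C\le H/5$ and under mild size conditions, the minimax regret of safe learning is
$$\tilde\Theta\Big(\min\Big\{HK,\ \frac{H^2\sqrt{\bar C SAK}}{\rho}+\frac{H^3\bar C SA}{\rho\gamma}\Big\}\Big)\quad\text{for every }K.$$
The upper bound holds for every budget. It is attained by an algorithm, COPE, that chooses at random between two policies at the start of each episode. A second mode of COPE plays only Markov policies and has regret $\tilde O(H^2\sqrt{\bar CSAK}/\rho+H^5S^2A/\gamma^2)$. The best earlier leading terms were $H^{5/2}S\sqrt{AK}/\gamma$ and $H^3S\sqrt{AK}/\rho$. The main idea is to certify only the policy being played, using its own observed costs.

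## 1 Introduction

A controller that learns while it operates often has a budget, on energy or risk for example, that binds from the first episode. CMDPs [1] model such a budget as a limit on an expected cumulative cost. How much regret must a learner accept in order never to exceed it?

This paper answers that question for tabular episodic CMDPs, up to logarithmic factors. The setting is that of Bura, HasanzadeZonuzy, Kalathil, Shakkottai and Chamberland [2]. Table 1 lists the closest results.

**Table 1.** Regret of algorithms that are safe in every episode with high probability. Logarithms are omitted, and $\gamma\le\rho\le\bar C\le H$. All bounds are capped at $HK$. The second term for DOPE is taken from its proof.

| Algorithm | Policies played | Regret |
|---|---|---|
| OptPess-LP [3] | Markov | $H^3\sqrt{S^3AK}/\gamma$ + lower order |
| DOPE [2] | Markov | $H^3S\sqrt{AK}/\gamma+H^9S^4A/\gamma^2$ |
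| DOPE+ [4] | Markov | $H^{5/2}S\sqrt{AK}/\gamma+H^5S^3A/\gamma^2$ |
| MA-OPS [5] | mixed | $H^3S\sqrt{AK}/\rho+H^5S^3A/(\rho\gamma)$ |
| **COPE** (Theorem 3a) | Markov | $H^2\sqrt{\bar CSAK}/\rho+H^5S^2A/\gamma^2$ |
| **COPE** (Theorem 3b) | mixed | $H^2\sqrt{\bar CSAK}/\rho+H^3\bar CSA/(\rho\gamma)$ |
| **Lower bound** (Theorem 4) | any | $H^2\sqrt{\bar CSAK}/\rho+H^3\bar CSA/(\rho\gamma)$ |

OptPess-LP obtained $\sqrt K$ regret without violations by adding a pessimistic penalty to the constraint. DOPE saved a factor $\sqrt S$ through model optimism. DOPE+ saved a further $\sqrt H$ through a variance analysis. Recently, Zuo and Stradi [5] replaced $\gamma$ by $\rho$ in the leading term, and proved that $\sqrt K/\rho+1/(\rho\gamma)$ is the right dependence on $K$, $\rho$ and $\gamma$. Their algorithm, MA-OPS, also handles adversarial losses and several constraints, which we do not consider.

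All of these leading terms are at least linear in $S$. The algorithms derive safety from confidence bounds that hold for all policies at once, and this requires learning whole transition vectors.

COPE separates optimism from safety. An optimistic planner proposes a candidate policy, and changes it only $\tilde O(SAH)$ times. The planner's errors are small in total, although we have no sharp bound on any single one. Safety comes from blending the candidate with a safe policy, and raising the candidate's weight only as its observed costs permit. This amounts to estimating one scalar per candidate. The resulting leading term is smaller than that of DOPE+ by a factor $(\rho/\gamma)\sqrt{SH/\bar C}$, and smaller than that of MA-OPS by a factor $H\sqrt{S/\bar C}$.

**Related Work: Exploration in constrained RL.** Efroni et al. [6] allow violations during learning. Vaswani et al. [7] determine the sample complexity of returning a feasible policy when a generative model is available. Liu, Li and Yang [8] obtain the online counterpart, $\tilde O(SAH^5/(\varepsilon\rho)^2)$ episodes for accuracy $\varepsilon$. Their method does not keep each episode safe. We borrow their use of a discretized Lagrange multiplier to make planning a backward recursion.

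**Minimax RL.** Total-variance arguments for regret go back to Azar et al. [9]. We decouple values from data by the doubling and "profile" argument of Zhang, Chen, Lee and Du [10], which [8] also uses. A bonus of order $1/n$ tuned to $K$ appears in [4]. Stopping trajectories where the model is uncertain is used in [11], and our Lemma 12(c) is a form of the Hellinger chain rule in [12]. Our hard instances use the tree construction of Domingues et al. [13].

**Mixing with a baseline.** Li et al. [14] mix with a baseline in conservative exploration, where the objective and the constraint coincide. Our mixing weight follows Stradi et al. [15]. Two further ideas come from [5]: searching first for a policy with a large margin, and weighting the candidate's errors by its probability of execution. The new ingredients here are the per-candidate certificate, its implementation with Markov policies, and a lower bound that is sharp jointly in all parameters.

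**Notations.** We write $[K]=\{1,\dots,K\}$, $y_+=\max\{y,0\}$, and $\bar n=\max\{n,1\}$ for a count $n$. For a distribution $P$, the mean and variance of $f$ are $Pf$ and $\mathrm{Var}_Pf$. The symbol $\lesssim$ hides absolute constants only.

## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Markov Decision Process

Each episode starts in a fixed state $s_1$ and lasts $H$ steps. A *cell* is a triple $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$. In formulas involving $x$, the letters $h,s,a$ denote its coordinates.

A visit to $x$ produces an outcome $o=(o_r,o_c,o_s)$ from an unknown law $P_x$. It consists of an objective cost in $[0,1]$, a constraint cost in $[0,1]$, and the next state. The deterministic costs of [2] are a special case. Our learner replaces each observed cost by a Bernoulli variable with that mean. This changes no expected cost, so for the upper bounds we take $o\in\{0,1\}^2\times\mathcal S$.

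For $l\in\{r,c\}$ and $W:\mathcal S\to\mathbb R$, let $l\oplus W$ be the function $o\mapsto o_l+W(o_s)$. We also regard $W$ itself as the function $o\mapsto W(o_s)$. A *Markov policy* $\pi=(\pi_h(a|s))$ has values
$$V^\pi_{l,H+1}=0,\qquad V^\pi_{l,h}(s)=\sum_a\pi_h(a|s)\,P_x(l\oplus V^\pi_{l,h+1}),\qquad V_l^\pi=V^\pi_{l,1}(s_1).$$
Its occupancy measure $w^\pi(x)$ is the probability of visiting $x$. A *mixed policy* draws one of two Markov policies at the start of the episode. Its values and occupancy measure are the corresponding averages.

A policy is *safe* if $V_c^\pi\le\bar C$, where $\bar C\in(0,H]$ is known. Let $\pi^*$ minimize $V_r^\pi$ over safe policies, and let $\pi^c$ minimize $V_c^\pi$. Both can be taken to be Markov [1]. The *Slater margin* is $\rho=\bar C-V_c^{\pi^c}$.

### 2.2 Reinforcement Learning with Safe Exploration

The learner chooses $\pi_k$ from the data of the first $k-1$ episodes. With high probability, every $\pi_k$ must be safe. The regret is
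$$R(K)=\sum_{k=1}^K\big(V_r^{\pi_k}-V_r^{\pi^*}\big).$$

**Assumption 1** (Safe baseline policy). The learner is given a Markov policy $\pi_b$ and a number $\bar C_b<\bar C$ such that $V_c^{\pi_b}\le\bar C_b$. We put $\gamma=\bar C-\bar C_b$.

**Remark 2.** In [2] the baseline's cost is known exactly, and every $\pi_k$ is Markov. Our Markov mode therefore applies to that problem as stated. For a mixed policy, safety is an average over the initial draw, as in [5, 15]. The distinction matters because converting a mixed policy into an equivalent Markov policy requires knowing $P$.

## 3 Algorithm and Performance Guarantee

Put $d=SAH$ and $D=H^2\bar CSA$. If $K<Hd/\gamma$, COPE plays $\pi_b$ throughout, and its regret is at most $HK\le HD/(\rho\gamma)$. From now on we assume
$$K\ge Hd/\gamma,\qquad\text{so that } d\le K \text{ and } H^2/\gamma\le K. \tag{1}$$
Given $\delta\in(0,1)$, set
$$L=6\log\frac{8K}{\delta},\qquad M=8K^2,\qquad \tau=\frac{\gamma}{120L},\qquad \kappa_*=\min\Big\{\frac14,\sqrt{\frac{Hd}{\bar CK}}\Big\}.$$

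COPE maintains a *candidate* $\sigma$ and an *anchor* $\pi_\circ$ with a certified margin $\mu$. Phase I looks for an anchor with margin of order $\rho$, using a guess $g$ for $\rho$. Phase II minimizes the objective.

**Estimates.** Let $n_k(x)$ be the number of visits to $x$ before episode $k$, rounded down to a power of two, with $n_k(x)=0$ if there are none. Let $\hat P_x^m$ be the empirical law of the first $m$ outcomes at $x$, where $\hat P_x^0$ is a fixed arbitrary law. An *epoch* is a maximal run of episodes in which the vector $n_k$ and the phase are constant. Within an epoch we write $n=n_k$ and $\hat P_x=\hat P_x^{n(x)}$.

**Optimistic planning.** For $\kappa\in(0,1/4]$, put $u(x)=\min\{1,4L/(\kappa\bar n(x))\}$. The optimistic values of a Markov policy are given by $F^\pi_{l,H+1}=0$ and
$$Q_l^\pi(x)=(1-u(x))\,\hat P_x(l\oplus F^\pi_{l,h+1})-u(x)H,\qquad F^\pi_{l,h}(s)=\sum_a\pi_h(a|s)Q_l^\pi(x). \tag{2}$$
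At step $h$ they lie in $[-H,H-h+1]$. Write $F_l^\pi=F_{l,1}^\pi(s_1)$.

For $j=0,\dots,M$, let $\lambda_j=2Hj/(\gamma M)$. Backward induction with a fixed tie-breaking rule gives a deterministic policy $\sigma^j$ that minimizes $F_{r,h}+\lambda_jF_{c,h}$ at every step and state. Let $\sigma^\infty$ minimize $F_{c,h}$ in the same way. Interpolate the action probabilities:
$$\sigma^{j,i}=(1-i/M)\,\sigma^j+(i/M)\,\sigma^{j+1},\qquad 0\le j<M,\quad 0\le i\le M.$$
These Markov policies form a *chain* from $\sigma^0$ to $\sigma^M$. The *menu* consists of the chain and $\sigma^\infty$. The candidate is chosen as follows.

- *Phase I.* Use $\kappa=g/(56\bar C)$. While $F_c^{\sigma^\infty}>(1+2\kappa)(\bar C-g)$, halve $g$ and recompute. Then take $\sigma=\sigma^\infty$.
- *Phase II.* Use $\kappa=\kappa_*$ and $B=(1+2\kappa)\bar C$. If $F_c^{\sigma^0}\le B$, take $\sigma=\sigma^0$. Otherwise, find by bisection a chain member $\sigma$ with $F_c^\sigma\le B$ whose predecessor has $F_c>B$.

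If $g\le\gamma/2$ occurs in Phase I, or $F_c^{\sigma^M}>B$ in Phase II, COPE *aborts* and plays $\pi_b$ from then on.

**Blending.** Episode $k$ gives weight $\alpha_k$ to $\sigma$ and weight $\beta_k=1-\alpha_k$ to $\pi_\circ$.

In the *mixed mode*, $\pi_k$ draws $\sigma$ with probability $\alpha_k$ and $\pi_\circ$ otherwise. The episode is a *test* if $\sigma$ is drawn. In this mode the quantities $\xi^\pi,\xi_k,\zeta_k,b_k$ defined below are all set to zero.

The *Markov mode* uses a *stopped model*
$$\check P_x=(1-v(x))\hat P_x+v(x)\delta_\dagger,\qquad v(x)=\min\{1,5SL/\bar n(x)\}.$$
Here $\delta_\dagger$ is the point mass at a new outcome $\dagger$, which costs nothing and ends the episode. Let $\check w^\pi$ and $\check V_l^\pi$ be the occupancy measures and values in this model, and let $\check w_h^\pi(s)=\sum_a\check w^\pi(x)$. The policy played is
$$\pi_{k,h}(a|s)=\frac{\beta_k\check w^{\pi_\circ}(x)+\alpha_k\check w^{\sigma}(x)}{\beta_k\check w_h^{\pi_\circ}(s)+\alpha_k\check w_h^{\sigma}(s)}, \tag{3}$$
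with $\pi_\circ$ used wherever the denominator is zero. Induction on $h$ gives $\check w^{\pi_k}=\beta_k\check w^{\pi_\circ}+\alpha_k\check w^\sigma$. The episode is a *test* if $\alpha_k\ge1/2$.

Let $p^\pi=\langle\check w^\pi,v\rangle$, which is the probability of being stopped. Define
$$\xi^\pi=\frac{72H^3}{\tau}p^\pi,\qquad \xi_k=\xi^{\pi_k}=\beta_k\xi^{\pi_\circ}+\alpha_k\xi^\sigma,$$
$$\zeta_k=3\tau\beta_k+2\xi_k,\qquad b_k=\beta_k(\check V_c^\sigma-\check V_c^{\pi_\circ})+\zeta_k.$$

**Certificate.** Let $Y_i$ be the total constraint cost observed in episode $i$. Let $T_k$ be the set of tests that precede $k$ in its epoch, and let $t_k=|T_k|$. Put $U_k^{\rm test}=H$ if $t_k=0$, and otherwise
$$U_k^{\rm test}=\frac1{t_k}\Big(\sum_{i\in T_k}\big((1+2\kappa)Y_i+b_i\big)+\frac{2HL}{\kappa}\Big). \tag{4}$$
The certificate is $U_k=U_k^{\rm test}$ in the mixed mode, and $U_k=\min\{U_k^{\rm test},\check V_c^\sigma+\tau+\xi^\sigma\}$ in the Markov mode. The weight is
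$$\alpha_k=0\ \text{ if }\xi^{\pi_\circ}>\mu/4,\qquad \alpha_k=\frac{\mu}{\mu+2(U_k-\bar C)_++2\xi^\sigma}\ \text{ otherwise.} \tag{5}$$

> **Algorithm 1: COPE**
>
> Start in Phase I with $\pi_\circ=\pi_b$, $\mu=\gamma$ and $g=\bar C$. For $k=1,\dots,K$:
>
> 1. If $k=1$ or $n_k\ne n_{k-1}$, open an epoch and choose $\sigma$.
> 2. Compute $U_k$.
> 3. If in Phase I and $U_k\le\bar C-g/2$, set $\pi_\circ=\sigma$ and $\mu=g/2$. Then enter Phase II, set $g=0$, open an epoch, and recompute $\sigma$ and $U_k$.
> 4. Compute $\alpha_k$ from (5), play the blend $\pi_k$, and record the outcomes.

**Theorem 3.** *Suppose Assumption 1 holds, and let $K\ge1$ and $\delta\in(0,1)$. In either mode, with probability at least $1-\delta$, every policy played by COPE is safe and the following bound holds.*

*(a) In the Markov mode,*
$$R(K)\lesssim L^4\,\frac{H^2\sqrt{\bar CSAK}}{\rho}+L^5\,\frac{H^5S^2A}{\gamma^2}.$$

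*(b) In the mixed mode,*
$$R(K)\lesssim L^4\Big(\frac{H^2\sqrt{\bar CSAK}}{\rho}+\frac{H^3\bar CSA}{\rho\gamma}\Big).$$

**Theorem 4.** *Let $S\ge6$, $A\ge2$, $H\ge4\log_2S+8$, $K\ge1$ and $0<\gamma\le\rho\le\bar C\le H/5$. Consider the CMDPs of this size with deterministic costs, baseline cost exactly $\bar C-\gamma$, and Slater margin exactly $\rho$. Suppose that, on each of them, a learner plays only safe policies with probability at least $3/4$. The learner may know $\rho$ and may use arbitrary history-dependent randomized policies. Then on one of these CMDPs, with probability at least $1/4$ and also in expectation,*
$$R(K)\gtrsim\min\Big\{HK,\ \frac{H^2\sqrt{\bar CSAK}}{\rho}+\frac{H^3\bar CSA}{\rho\gamma}\Big\}.$$

Since $R(K)\le HK$ always, the mixed mode is minimax optimal up to logarithms for every $K$ in this range of parameters. The Markov mode is optimal once $K\ge H^6S^3A\rho^2/(\bar C\gamma^4)$.

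## 4 Analysis

This section states the three propositions behind Theorem 3. Complete proofs are in Appendix B.

### 4.1 Preliminaries

All statements in this section hold on a good event of probability at least $1-\delta$, defined in Lemma 9. A subscript $k$ denotes the value in force when episode $k$ is played. We write $\mathcal I$ for the set of episodes of either phase, assumed nonempty, and put $\kappa_{\mathcal I}=\min_{k\in\mathcal I}\kappa_k$ and $\Xi=\sum_k\xi_k$.

In both modes, the blend satisfies
$$\big|V_l^{\pi_k}-\beta_kV_l^{\pi_\circ}-\alpha_kV_l^{\sigma_k}\big|\le\tau\beta_k+\xi_k. \tag{6}$$
In the mixed mode the left side is zero. In the Markov mode this is Lemma 12(d). The first error term is a small fraction of the margin that the anchor contributes. The second is of order $1/n$ in the counts, so its sum grows only logarithmically in $K$.

### 4.2 Feasibility and Accuracy of the Planner

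**Proposition 5.** *COPE never aborts, and $g_k>\rho/2$ throughout Phase I. Hence $\mu>\rho/4$ in Phase II. There are numbers $E_k\ge0$ such that*
$$V_c^{\sigma_k}\le\bar C-g_k+5\kappa_k\bar C+E_k\quad\text{in both phases}, \tag{7}$$
$$V_r^{\sigma_k}\le V_r^{\pi^*}+5\kappa_*H+2H/K+E_k\quad\text{in Phase II}, \tag{8}$$
$$\sum_{k\in\mathcal I}\alpha_kE_k\le480HdL^4/\kappa_{\mathcal I}+4\Xi. \tag{9}$$

The learner cannot compute $E_k$, which is why it needs a separate certificate.

### 4.3 Safe Exploration Guarantee

**Proposition 6.** *Every certificate computed by COPE is at least $V_c^\sigma$ for the current candidate $\sigma$, and every $\pi_k$ is safe.*

### 4.4 Regret Analysis

In both cases of (5), we have
$$\mu\beta_k\le2\alpha_k(U_k-\bar C)_++4\xi_k. \tag{10}$$
The total weight on the anchor is therefore controlled by the excess
$$\Gamma_k=\big(U_k-(\bar C-g_k)-14\kappa_k\bar C\big)_+.$$

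**Proposition 7.** *In either phase,*
$$\sum_{k\in\mathcal I}\alpha_k\Gamma_k\le\frac{1000HdL^4}{\kappa_{\mathcal I}}+12L\,\Xi+\frac{\gamma}{20}\sum_{k\in\mathcal I}\beta_k.$$

Every episode of Phase I has a large excess, so this bounds the length of that phase. In Phase II it bounds $\sum_k\beta_k$, and (6) and (8) then give the regret.

## 5 Conclusion

Certifying each candidate by its own observed costs removes the extra factor $\sqrt S$ from the regret of safe exploration. Together with the lower bound, this determines the minimax regret in $S,A,H,K,\bar C,\rho$ and $\gamma$, up to logarithms.

**Limitations.** We do not know whether the term $H^5S^2A/\gamma^2$ can be removed when only Markov policies are allowed. The lower bound does not cover $\bar C>H/5$. We treat one constraint and stochastic costs, have not optimized constants or logarithms, and report no experiments.

## Appendix A. Useful Technical Results

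Write $\mathrm{hel}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

**Lemma 8** (Standard inequalities).

*(i) If $\mathbb EX=0$, $|X|\le R$ and $0\le\eta\le1/R$, then $\mathbb Ee^{\eta X}\le e^{\eta^2\mathrm{Var}X}$. Hence, for $0<\eta\le 1/R$, a sum of martingale differences bounded by $R$ exceeds $\eta\cdot(\text{sum of conditional variances})+L/\eta$ with probability at most $e^{-L}$.*

*(ii) For adapted $X_1,\dots,X_K\in[0,1]$, with probability at least $1-e^{-L}$ we have $\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2L$.*

*(iii) The empirical law of $m$ independent samples from a law $P$ on $4S$ points satisfies $\Pr(\mathrm{hel}^2(\hat P^m,P)>\varepsilon)\le(m+1)^{4S}e^{-m\varepsilon}$.*

*Proof.* Part (i) uses $e^y\le1+y+y^2$ for $|y|\le1$, and part (ii) uses $e^{-y}\le1-y/2$ on $[0,1]$. In each case, apply Markov's inequality to the resulting supermartingale. Part (iii) holds with $\mathrm{KL}(\hat P^m\|P)$ in place of $\mathrm{hel}^2$ [16, Theorem 11.2.1], and $\mathrm{hel}^2\le\mathrm{KL}$. ∎

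We realize the process by giving each cell an independent i.i.d. *stack* of outcomes, whose $j$th entry is revealed at the $j$th visit.

Let $J=2+\lfloor\log_2K\rfloor$, so that $J+1\le\min\{L,3K\}$. The rounded counts take values in a set $\mathcal N$ of size $J$. By (1), the values of $\kappa$ that COPE can use form a deterministic set $\mathcal K$ of size at most $J+1$. For $\kappa\in\mathcal K$, put
$$\eta=\frac{\kappa}{4H},\qquad\phi(y)=y+\kappa\Big(2y-\frac{y^2}{H}\Big).$$
The function $\phi$ is concave, $\phi(0)=0$, and
$$1\le\phi'\le2\ \text{ on }[-H,H],\qquad\phi(y)\le(1+2\kappa)y,\qquad P\phi(f)=\phi(Pf)-4\eta\,\mathrm{Var}_Pf. \tag{11}$$

Following [10], a *profile* is a coordinatewise nondecreasing sequence $\mathbf n=(n_1,\dots,n_K)$ of vectors in $\mathcal N^d$. Each coordinate sequence is determined by how often it takes each value. So there are at most $(K+1)^{dJ}\le e^{dL^2}$ profiles.

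For a fixed profile, the menus and the values (2) are functions of the stacks. Define $Z_{x,0}(\mathbf n)=0$ and, for $m\in\mathcal N\setminus\{0\}$,
$$Z_{x,m}(\mathbf n)=\max\ m\big(\eta(P_x-\hat P_x^m)f-\eta^2\mathrm{Var}_{P_x}f\big)_+.$$
The maximum is over $k\in[K]$, $\kappa\in\mathcal K$, $l\in\{r,c\}$ and $f=l\oplus F^\sigma_{l,h+1}$. Here $\sigma$ ranges over the menu, and both the menu and $F$ are built from $(n_k,\kappa)$.

Let $w_k=w^{\pi_k}$. For a test $i$, let $m_i$ be the conditional mean of $Y_i$ just before the trajectory starts. Thus $m_i=V_c^{\sigma_i}$ in the mixed mode, and $m_i=V_c^{\pi_i}$ in the Markov mode. After an abort we set $\alpha_k=0$, and there are no more tests.

**Lemma 9** (Good event). *With probability at least $1-\delta$, the following hold for all cells $x$, all $m\in\mathcal N$ and all $\kappa\in\mathcal K$.*

*(G1) If $m\ge1$, $\pi\in\{\pi^*,\pi^c,\pi_b\}$, $l\in\{r,c\}$ and $f=l\oplus V^\pi_{l,h+1}$, then*
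$$(\hat P^m_x-P_x)\phi(f)\le\eta\,\mathrm{Var}_{P_x}\phi(f)+L/(\eta m).$$

*(G2) For every profile, $\sum_{x'}Z_{x',m}(\mathbf n)\le3dL^2$.*

*(G3) If $m\ge1$, then $\mathrm{hel}^2(\hat P_x^m,P_x)\le5SL/m$.*

*(G4) $\sum_{k:\,n_k(x)=m}w_k(x)\le4L\bar m$. In the mixed mode, also $\sum_k\alpha_k/\bar t_k\le2\sum_{k\text{ test}}1/\bar t_k+2L$.*

*(G5) For the set $T$ of tests in any interval of episodes,*
$$\Big|\sum_{i\in T}(Y_i-m_i)\Big|\le\kappa\sum_{i\in T}m_i+HL/\kappa.$$

*Proof.* We show that each individual statement fails with probability at most $e^{-L}$.

For (G1) and (G3), use Lemma 8(i) and (iii). For (G5), use Lemma 8(i) for each sign with parameter $\kappa/H$. The conditional variance of $Y_i$ is at most $Hm_i$.

For (G4), apply Lemma 8(ii) to the indicators that $n_k(x)=m$ and $x$ is visited in episode $k$. These sum to at most $\bar m$. For the second claim, apply it to $\mathbf 1\{k\text{ is a test}\}/\bar t_k$.

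For (G2), fix $\mathbf n$ and $m\ge1$. Each function $f$ in the definition of $Z_{x,m}$ depends only on the stacks at steps after $h$, because every menu policy is defined by backward recursion. The maximum has at most $K\cdot3K\cdot2\cdot2M^2\le e^L-1$ terms.

Condition on the stacks at steps after $h$. The variables $Z_{x,m}$ at step $h$ are then independent, and Lemma 8(i) bounds the conditional mean of each $e^{Z_{x,m}}$ by $e^L$. Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb E\exp(\sum_xZ_{x,m})\le e^{dL}$. Markov's inequality and a union bound over profiles give failure probability at most $e^{dL^2+dL-3dL^2}\le e^{-L}$.

There are at most $49K^3$ statements in total, and $49K^3e^{-L}\le\delta$. ∎

We work on this event until the end of Appendix B.4. The remaining lemmas of this appendix concern the stopped model and are needed only in the Markov mode. They follow deterministically from (G3), so they apply to data-dependent policies and functions.

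**Lemma 10.** *Let $f$ be a function of the outcomes, including $\dagger$, with values in an interval of length $R$. For either $Q\in\{P_x,\check P_x\}$,*
$$|(P_x-\check P_x)f|\le2\sqrt{3v(x)\mathrm{Var}_Qf}+3Rv(x).$$

*Proof.* By convexity and (G3),
$$\mathrm{hel}^2(\check P_x,P_x)\le(1-v(x))\,\mathrm{hel}^2(\hat P_x,P_x)+2v(x)\le3v(x).$$
Let $Q'$ be the other of the two laws. Then
$$Q'f-Qf=2\sum_o(\sqrt{Q'}-\sqrt Q)\sqrt Q\,(f-Qf)+\sum_o(\sqrt{Q'}-\sqrt Q)^2(f-Qf).$$
Apply Cauchy–Schwarz to the first sum, and $|f-Qf|\le R$ to the second. ∎

Unless stated otherwise, functions of the outcome are extended by zero at $\dagger$. Telescoping the Bellman equations gives the value difference identity
$$V_l^\pi-\check V_l^\pi=\sum_x\check w^\pi(x)\,(P_x-\check P_x)(l\oplus V^\pi_{l,h+1}). \tag{12}$$

**Lemma 11.** *Let $\pi$ be Markov, and let $W_h:\mathcal S\to[-R,R]$ with $W_{H+1}=0$. Put*
$$y_h(s)=W_h(s)-\sum_a\pi_h(a|s)P_xW_{h+1},$$
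$$\mathsf G=\sum_{h,s}\check w^\pi_h(s)|y_h(s)|,\qquad \mathsf T=\sum_x\check w^\pi(x)\,|(P_x-\check P_x)W_{h+1}|.$$
*Then $\mathsf T\le\theta\mathsf G+36Rp^\pi/\theta$ for every $\theta\in(0,1]$.*

*Proof.* Let $\Sigma=\sum_x\check w^\pi(x)\mathrm{Var}_{\check P_x}W_{h+1}$. Shift the second moments by one step, and apply Jensen's inequality to the squared means. This gives
$$\Sigma\le\sum_{h,s}\check w_h^\pi(s)\Big[W_h(s)^2-\Big(\sum_a\pi_h(a|s)\check P_xW_{h+1}\Big)^2\Big]\le2R(\mathsf G+\mathsf T).$$
By Lemma 10, Cauchy–Schwarz and the AM–GM inequality,
$$\mathsf T\le2\sqrt{3p^\pi\Sigma}+6Rp^\pi\le\frac\theta2(\mathsf G+\mathsf T)+\frac{18Rp^\pi}{\theta}.$$
Rearranging proves the claim. ∎

**Lemma 12.** *In every epoch, every Markov policy $\pi$ satisfies (a)–(c).*

*(a) $|V_l^\pi-\check V_l^\pi|\le\tau+\xi^\pi$.*

*(b) If $e$ maps cells to $[0,4H]$, then $|\langle w^\pi,e\rangle-\langle\check w^\pi,e\rangle|\le\frac12\langle\check w^\pi,e\rangle+\xi^\pi$.*

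*(c) $p^\pi\le36\langle w^\pi,v\rangle$.*

*(d) Moreover, the blend (3) satisfies (6).*

*Proof.* (a) Use (12), Lemma 10 with variance at most $H^2/4$, and $\sum_x\check w^\pi(x)\le H$. The difference is at most $H\sqrt{3Hp^\pi}+3Hp^\pi\le\tau+\xi^\pi$.

(b) Let $W_h$ be the true value function of $\pi$ for the cost $e$. Telescoping as in (12) bounds the left side by $\mathsf T$. Apply Lemma 11 with $\mathsf G=\langle\check w^\pi,e\rangle$, $R=4H^2$ and $\theta=1/2$. Since $\tau\le H/4$, we have $288H^2p^\pi\le\xi^\pi$.

(c) Let $p_h(s)\in[0,1]$ be the probability of being stopped when starting from $(h,s)$, with $p_{H+1}=0$. Put $f(o)=p_{h+1}(o_s)$ and $f(\dagger)=1$. Then $p_h(s)=\sum_a\pi_h(a|s)\check P_xf$.

The function $\psi(y)=y+y^2$ is convex and 3-Lipschitz on $[0,1]$. By Lemma 10,
$$\psi(\check P_xf)\le P_x\psi(f)-\mathrm{Var}_{P_x}f+6\sqrt{3v(x)\mathrm{Var}_{P_x}f}+9v(x)\le P_x\psi(f)+36v(x).$$
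Average over actions using Jensen's inequality, and unroll under $P$, which never produces $\dagger$. This gives $p^\pi\le\psi(p^\pi)\le36\langle w^\pi,v\rangle$.

(d) Write $\pi=\pi_k$, $(\pi^0,\pi^1)=(\pi_\circ,\sigma)$ and $(\omega_0,\omega_1)=(\beta_k,\alpha_k)$. Let $W^i_h=V_{l,h}^\pi-V_{l,h}^{\pi^i}$. Since $\check w^\pi=\sum_i\omega_i\check w^{\pi^i}$, we also have $\check V_l^\pi=\sum_i\omega_i\check V_l^{\pi^i}$. Applying (12) to the three policies gives
$$V_l^\pi-\sum_i\omega_iV_l^{\pi^i}=\sum_i\omega_i\sum_x\check w^{\pi^i}(x)\,(P_x-\check P_x)W^i_{h+1}. \tag{13}$$

We apply Lemma 11 to each pair $(\pi^i,W^i)$, with $R=H$. Where $\check w_h^\pi(s)>0$, put $q_h^i(s)=\omega_i\check w_h^{\pi^i}(s)/\check w_h^\pi(s)$. The other states have zero weight in the sums below. By (3), $\pi=q^0\pi^0+q^1\pi^1$, so
$$|y^i_h(s)|=\Big|\sum_a(\pi_h-\pi^i_h)(a|s)\,P_x(l\oplus V^\pi_{l,h+1})\Big|\le Hq_h^{1-i}(s).$$
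Therefore
$$\sum_i\omega_i\mathsf G_i\le2H\sum_{h,s}\check w_h^\pi(s)\,q_h^0(s)q_h^1(s)\le2H^2\beta_k.$$
With $\theta=\tau/(2H^2)$, the absolute value of (13) is at most $\tau\beta_k+72H^3p^\pi/\tau=\tau\beta_k+\xi_k$. ∎

In the Markov mode, Lemma 12(c) and (G4) give
$$\Xi\le\frac{72H^3}{\tau}\cdot36\cdot5SL\cdot4L\cdot dJ\ \lesssim\ \frac{H^4S^2AL^4}{\gamma}. \tag{14}$$

## Appendix B. Proof of the Main Results

### B.1 Proof of Proposition 5

We first compare the optimistic values with the true ones in both directions.

**Lemma 13** (Optimism). *In every epoch, $F_l^\pi\le(1+2\kappa)V_l^\pi$ for all $\kappa\in\mathcal K$, $l\in\{r,c\}$ and $\pi\in\{\pi^*,\pi^c,\pi_b\}$.*

*Proof.* We show $F^\pi_{l,h}\le\phi(V^\pi_{l,h})$ by backward induction. Let $f=l\oplus V^\pi_{l,h+1}$. By concavity of $\phi$, it suffices to show $Q^\pi_l(x)\le\phi(P_xf)$.

This is clear if $u(x)=1$, because $\phi(P_xf)\ge0$. Otherwise $n(x)\ge1$ and $u(x)H=L/(\eta n(x))$. The induction hypothesis and $\phi'\ge1$ give $l\oplus F^\pi_{l,h+1}\le\phi(f)$. Since $\mathrm{Var}\,\phi(f)\le4\mathrm{Var}f$, (G1) and (11) give
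$$\hat P_x\phi(f)\le\phi(P_xf)+u(x)H.$$
Substituting in (2) completes the induction. Finally, use $\phi(y)\le(1+2\kappa)y$. ∎

Let $Z_{x,m}$ denote $Z_{x,m}(\mathbf n)$ at the realized profile, and define
$$e_k(x)=\min\Big\{4H,\ \frac{8H(Z_{x,n_k(x)}+2L)}{\kappa_k\bar n_k(x)}\Big\},\qquad E_k=\langle w^{\sigma_k},e_k\rangle.$$

**Lemma 14** (Accuracy). *For $l\in\{r,c\}$, we have $V_l^{\sigma_k}\le(1+2\kappa_k)F_l^{\sigma_k}+E_k$. Moreover, $\sum_k\kappa_k\langle w_k,e_k\rangle\le160HdL^4$.*

*Proof.* Fix $k$ and $x$, and drop the indices $l$ and $\sigma_k$. Let $f=l\oplus F_{h+1}$, which takes values in $[-H,H]$. We claim that
$$\phi(Q(x))\ge P_x\phi(f)-e_k(x). \tag{15}$$
If $e_k(x)=4H$, this holds because $\phi$ is 2-Lipschitz on $[-H,H]$. Otherwise $m=n_k(x)\ge1$. By (2) and the definition of $Z_{x,m}$,
$$Q(x)\ge\hat P_xf-2u(x)H\ge P_xf-\eta\,\mathrm{Var}_{P_x}f-\frac{4H(Z_{x,m}+2L)}{\kappa_km}.$$
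The function $\phi$ is increasing and 2-Lipschitz on $[-H,H]$. Hence $\phi(Q(x))\ge\phi(P_xf)-2\eta\mathrm{Var}_{P_x}f-e_k(x)$, and (11) gives (15).

Next, $\phi(f)\ge l\oplus\phi(F_{h+1})$ because $\phi'\ge1$. By concavity,
$$\phi(F_h(s))\ge\sum_a\sigma_{k,h}(a|s)\big[P_x(l\oplus\phi(F_{h+1}))-e_k(x)\big].$$
Unrolling gives $\phi(F_l^{\sigma_k})\ge V_l^{\sigma_k}-E_k$. With (11), this proves the first claim.

For the second claim, group the episodes by the value of $n_k(x)$. By (G4) and then (G2),
$$\sum_k\kappa_k\langle w_k,e_k\rangle\le32HL\sum_{x,m}(Z_{x,m}+2L)\le32HLJ(3dL^2+2dL)\le160HdL^4.\qquad∎$$

*Proof of Proposition 5.*

**Phase I.** By Lemma 13, $F_c^{\sigma^\infty}\le F_c^{\pi^c}\le(1+2\kappa)(\bar C-\rho)$. So $g$ is halved only when $g>\rho$. It starts at $\bar C\ge\rho$, so it stays above $\rho/2$ and there is no abort. The candidate has $F_c^\sigma\le(1+2\kappa)(\bar C-g)$. Lemma 14 and $(1+2\kappa)^2\le1+5\kappa$ now give (7).

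**Phase II.** Compare $\sigma^M$ with $\pi_b$ at $\lambda_M=2H/\gamma$. Since $|F_r|\le H$,
$$F_c^{\sigma^M}\le F_c^{\pi_b}+\gamma\le(1+2\kappa)\bar C_b+\gamma\le B.$$
So there is no abort, the candidate has $F_c^\sigma\le B$, and (7) follows as before.

By Lemmas 13 and 14, inequality (8) follows once we show
$$F_r^\sigma\le F_r^{\pi^*}+H/K. \tag{16}$$
This is immediate if $\sigma^0$ is selected. Otherwise, let $\sigma=\sigma^{j,i}$ be the output of the bisection. Subtracting the recursions (2) for two policies gives
$$|F^\pi-F^{\pi'}|\le H\max_{h,s}\Big|\sum_a(\pi_h-\pi'_h)(a|s)\,Q^{\pi'}(x)\Big|. \tag{17}$$
This holds for either cost and for any linear combination of the two.

Consecutive chain members differ by at most $2/M$ in $\ell_1$ at each step and state. The predecessor of $\sigma$ has $F_c>B$, so (17) gives $F_c^\sigma\ge B-2H^2/M$.

The optimal action value $\min_\pi(Q_r^\pi+\lambda Q_c^\pi)(x)$ is $H$-Lipschitz in $\lambda$. So every action used by $\sigma^{j+1}$ is within $4H^2/(\gamma M)$ of optimal for $\lambda_j$. By (17) with $\pi'=\sigma^j$, and the optimality of $\sigma^j$,
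$$F_r^\sigma+\lambda_jF_c^\sigma\le F_r^{\pi^*}+\lambda_jF_c^{\pi^*}+\frac{4H^3}{\gamma M}.$$
Lemma 13 gives $F_c^{\pi^*}\le B$, and $\lambda_j\le2H/\gamma$. Hence $F_r^\sigma-F_r^{\pi^*}\le8H^3/(\gamma M)$, which is at most $H/K$ by (1). This proves (16).

**The sum.** In the mixed mode $\alpha_kw^{\sigma_k}\le w_k$, so $\alpha_kE_k\le\langle w_k,e_k\rangle$. In the Markov mode $\alpha_k\check w^{\sigma_k}\le\check w^{\pi_k}$. Applying Lemma 12(b) first to $\sigma_k$ and then to $\pi_k$ gives
$$\alpha_kE_k\le\tfrac32\langle\check w^{\pi_k},e_k\rangle+\xi_k\le3\langle w_k,e_k\rangle+4\xi_k.$$
In both modes, Lemma 14 now yields (9). ∎

### B.2 Proof of Proposition 6

We first show that every test $i$ in an epoch with candidate $\sigma$ satisfies
$$0\le m_i+b_i-V_c^\sigma\le2\zeta_i. \tag{18}$$
In the mixed mode, all three expressions are zero. In the Markov mode,
$$m_i+b_i-\zeta_i-V_c^\sigma=\big(V_c^{\pi_i}-\beta_iV_c^{\pi_\circ}-\alpha_iV_c^\sigma\big)+\beta_i(\check V_c^\sigma-V_c^\sigma)-\beta_i(\check V_c^{\pi_\circ}-V_c^{\pi_\circ}).$$
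By (6), Lemma 12(a) and $\beta_i\le\alpha_i$, the right side has absolute value at most $3\tau\beta_i+2\xi_i=\zeta_i$. This proves (18).

Since $\kappa\le1/4$, (G5) gives
$$\sum_{i\in T_k}m_i\ \le\ (1+2\kappa)\sum_{i\in T_k}Y_i+\frac{2HL}{\kappa}\ \le\ (1+4\kappa)\sum_{i\in T_k}m_i+\frac{4HL}{\kappa}. \tag{19}$$
The left inequalities in (18) and (19) show that $U_k^{\rm test}\ge V_c^\sigma$ when $t_k\ge1$. The case $t_k=0$ is trivial. Together with Lemma 12(a), this gives $U_k\ge V_c^\sigma$.

It follows that $V_c^{\pi_\circ}\le\bar C-\mu$ in both phases. Also $\mu\ge\gamma/4$, so $\tau\le\mu/4$. If $\xi^{\pi_\circ}>\mu/4$, then $\pi_k=\pi_\circ$, which is safe. Otherwise, (6) and (5) give
$$\begin{aligned}V_c^{\pi_k}&\le\beta_k(\bar C-\mu+\tau+\xi^{\pi_\circ})+\alpha_k(U_k+\xi^\sigma)\\&\le\bar C-\beta_k\mu/2+\alpha_k\big((U_k-\bar C)_++\xi^\sigma\big)=\bar C.\qquad∎\end{aligned}$$

### B.3 Proof of Proposition 7

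Let $i\in T_k$. By Proposition 6 and (7), $m_i\le\max\{\bar C,V_c^{\sigma_k}\}\le\frac94\bar C+E_k$. Hence $4\kappa_km_i\le9\kappa_k\bar C+E_k$. Insert this, (7), and the right inequalities of (18) and (19) into (4). We obtain
$$\Gamma_k\le2E_k+\frac{4HL}{\kappa_k\bar t_k}+\frac2{\bar t_k}\sum_{i\in T_k}\zeta_i. \tag{20}$$
This also holds when $t_k=0$, since then $\Gamma_k\le H$.

There are at most $d(J-1)+2\le dL$ epochs. The successive tests of an epoch have $t_k=0,1,2,\dots$, so
$$\sum_{k\text{ test}}1/\bar t_k\le dL(2+\log K)\le dL^2. \tag{21}$$

In the mixed mode $\zeta_i=0$, and (G4) with (21) gives $\sum_k\alpha_k/\bar t_k\le4dL^2$. Multiply (20) by $\alpha_k$ and sum over $\mathcal I$.

In the Markov mode, sum (20) over the tests in $\mathcal I$, using $\alpha_k\le1$ and (21). Each $\zeta_i$ receives a total coefficient of at most $2\sum_{t\le K}1/t\le2L$. If $k$ is not a test, then $\alpha_k\le\beta_k$. For such $k$, Lemma 12(a) gives $U_k\le V_c^{\sigma_k}+2\tau+2\xi^{\sigma_k}$, so (7) gives $\alpha_k\Gamma_k\le\alpha_kE_k+\zeta_k$.

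In both modes we conclude that
$$\sum_{k\in\mathcal I}\alpha_k\Gamma_k\le2\sum_{k\in\mathcal I}\alpha_kE_k+\frac{16HdL^3}{\kappa_{\mathcal I}}+2L\sum_{k\in\mathcal I}\zeta_k.$$
Now use (9) and $2L\zeta_k\le\gamma\beta_k/20+4L\xi_k$. ∎

### B.4 Proof of Theorem 3

The case $K<Hd/\gamma$ was handled in Section 3, and safety is Proposition 6. It remains to bound the regret of each phase. An empty phase contributes nothing.

**Phase I.** Here $\mu=\gamma$ and $14\kappa_k\bar C=g_k/4$, so $(U_k-\bar C)_+\le\Gamma_k$. Every episode played in this phase has $U_k>\bar C-g_k/2$, and hence $\Gamma_k>g_k/4>\gamma/8$. With (10),
$$\gamma=\gamma\alpha_k+\gamma\beta_k\le10\alpha_k\Gamma_k+4\xi_k.$$
Let $K_1$ be the length of the phase. Sum this inequality, and apply Proposition 7 with $\kappa_{\mathcal I}>\rho/(112\bar C)$. The last term of that proposition contributes at most $\gamma K_1/2$, which we move to the left side. Since $Hd\bar C=D$,
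$$K_1\lesssim\frac{DL^4}{\rho\gamma}+\frac{L\Xi}{\gamma}. \tag{22}$$
The regret of this phase is at most $HK_1$.

**Phase II.** By (1), $Hd\le\sqrt{DK}$. The definition of $\kappa_*$ therefore gives
$$\kappa_*\bar CK+Hd/\kappa_*\le6\sqrt{DK}. \tag{23}$$
In this phase $(U_k-\bar C)_+\le14\kappa_*\bar C+\Gamma_k$. With sums over Phase II, (10) gives
$$\mu\sum_k\beta_k\le28\kappa_*\bar CK+2\sum_k\alpha_k\Gamma_k+4\Xi.$$
Apply Proposition 7. Its last term contributes $(\gamma/10)\sum_k\beta_k\le(2\mu/5)\sum_k\beta_k$, which we move to the left side. Since $\mu>\rho/4$,
$$\sum_k\beta_k\lesssim\frac{L^4\sqrt{DK}+L\Xi}{\rho}. \tag{24}$$

By (6) and (8),
$$V_r^{\pi_k}-V_r^{\pi^*}\le2H\beta_k+5\kappa_*H+2H/K+\alpha_kE_k+\xi_k.$$
Sum this using (9), (23), (24) and $\rho\le\bar C\le H$. The regret of Phase II is $\lesssim(H/\rho)(L^4\sqrt{DK}+L\Xi)$.

Adding the two phases gives
$$R(K)\lesssim L^4H\Big(\frac{\sqrt{DK}}{\rho}+\frac{D}{\rho\gamma}\Big)+\frac{HL\,\Xi}{\gamma}.$$
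In the mixed mode $\Xi=0$, which proves (b). For (a), use (14) and $HD/(\rho\gamma)\le H^5S^2A/\gamma^2$. ∎

### B.5 Proof of Theorem 4

**The instances.** Let $\ell=2^q$ be the largest power of two with $2\ell+4\le S$. Then $\ell\ge S/12$ and $q\le\log_2S-1$. Put $H_0=\lfloor H/2\rfloor$ and $H_1=\lfloor H/4\rfloor$. Our assumptions give $H_1\ge4$ and $\bar C\le H_0/2$. Fix $\nu\in[\gamma,\rho]$ and $\Delta\in(0,\rho]$ with $\max\{\nu,\Delta\}=\rho$.

The states are $s_1$, four absorbing states $z_b,z_\nu,z_0,z_1$, and a complete binary tree with $\ell$ leaves. Any remaining states are unreachable. The transitions are as follows.

- In $s_1$, action 1 leads to $z_b$ at step 1, to $z_\nu$ at step 2, and to the root at steps $3,\dots,H_1+2$. The other actions stay in $s_1$, except that at step $H_1+2$ they also lead to the root.
- At an inner node, action 1 leads to the left child and the other actions lead to the right child.
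- An *arm* is a reachable cell whose state is a leaf. Pulling an arm leads to $z_1$ or to $z_0$.

There are $N=H_1\ell A\ge8$ arms, and $N\gtrsim SAH$. Every trajectory is absorbed by step $H_1+q+4\le H-H_0+1$. Costs are zero except in the last $H_0$ steps, where they are:

| State | $z_b$ | $z_\nu$ | $z_0$ | $z_1$ |
|---|---|---|---|---|
| objective cost | $1$ | $1$ | $0$ | $0$ |
| constraint cost | $(\bar C-\gamma)/H_0$ | $(\bar C-\nu)/H_0$ | $0$ | $1$ |

In the reference model $\mathcal M_0$, every arm leads to $z_1$ with probability $p^+=(\bar C+\Delta)/H_0$. For $i\in[N]$, the model $\mathcal M_i$ differs only in that arm $i$ has probability $p^-=(\bar C-\Delta)/H_0$. The baseline goes to $z_b$.

Each $\mathcal M_i$ with $i\ge1$ has baseline cost $\bar C-\gamma$ and Slater margin $\rho$. Pulling arm $i$ is safe there, so $V_r^{\pi^*}=0$. We do not assume that the learner is safe on $\mathcal M_0$.

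**Safety forces identification.** Let $\beta_k$ now denote the probability that $\pi_k$ pulls no arm, and let $a_{k,i}$ be the probability that it pulls arm $i$. These are the same functions of $\pi_k$ in all the models. In $\mathcal M_i$, the regret is $H_0\sum_k\beta_k\ge0$.

Call episode $k$ *bold* if $\beta_k<\Delta/(\Delta+2\nu)$. If $\pi_k$ is safe in $\mathcal M_i$, then
$$\Delta(1-\beta_k-2a_{k,i})\le\nu\beta_k.$$
If $k$ is also bold, the right side is less than $\Delta(1-\beta_k)/2$. Hence $a_{k,i}>(1-\beta_k)/4$. For a given policy, at most three arms satisfy this last inequality.

Let $k_0$ be the first bold episode, with $k_0=\infty$ if there is none. Fix $T\in[K]$, and define
$$\mathcal E_i=\{k_0\le T,\ a_{k_0,i}>(1-\beta_{k_0})/4\}.$$
Then $\sum_i\Pr_0(\mathcal E_i)\le3$.

**Change of measure.** The event $\mathcal E_i$ is determined when the policy of episode $\min\{k_0,T\}$ is chosen. Let $N_i$ be the expected number of earlier pulls of arm $i$ under $\mathcal M_0$. None of the earlier episodes is bold, so
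$$\sum_iN_i\le(T-1)\frac{2\nu}{\Delta+2\nu}.$$
Put $y_i=N_i\Delta^2/(\bar CH_0)$. We claim that $\Pr_i(\mathcal E_i)\le\Pr_0(\mathcal E_i)+\sqrt{8y_i}$.

If $\Delta\le\bar C/2$, then
$$\mathrm{kl}(p^+,p^-)\le\frac{(p^+-p^-)^2}{p^-(1-p^-)}\le\frac{16\Delta^2}{\bar CH_0}.$$
The claim then follows from the chain rule for the stopped history and Pinsker's inequality.

If $\Delta>\bar C/2$, couple the two runs so that each pull of arm $i$ gives different outcomes with probability $2\Delta/H_0$. The stopped histories then differ with probability at most $\min\{1,2N_i\Delta/H_0\}\le\min\{1,4y_i\}\le\sqrt{8y_i}$. This proves the claim.

Let $D_0=\bar CH_0N/512$, so that $D_0\gtrsim D$. Suppose that
$$(T-1)\,\Delta^2\,\frac{2\nu}{\Delta+2\nu}\le D_0. \tag{25}$$
Then $\sum_iy_i\le N/512$, and Jensen's inequality gives
$$\frac1N\sum_i\Pr\nolimits_i(\mathcal E_i)\le\frac3N+\frac18\le\frac12.$$
Choose $i$ with $\Pr_i(\mathcal E_i)\le1/2$. In $\mathcal M_i$, the event $k_0\le T$ implies either $\mathcal E_i$ or an unsafe episode. So with probability at least $1/4$ we have $k_0>T$, and then
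$$R(K)\ge H_0T\,\frac{\Delta}{\Delta+2\nu}. \tag{26}$$

**Choice of parameters.** Each of the following choices satisfies (25).

1. Take $\nu=\rho$, $T=K$ and $\Delta=\min\{\rho,\sqrt{D_0/K}\}$. The right side of (26) is at least $\frac{H_0}{3}\min\{K,\sqrt{D_0K}/\rho\}$.
2. Take $\nu=\gamma$, $\Delta=\rho$ and $T=\min\{K,\lceil D_0/(2\rho\gamma)\rceil\}$. The right side of (26) is at least $\frac{H_0}{3}\min\{K,D_0/(2\rho\gamma)\}$.

The larger of these two bounds is $\gtrsim H\min\{K,\sqrt{DK}/\rho+D/(\rho\gamma)\}$, which is the stated rate. Regret is nonnegative in these instances, so the bound also holds in expectation. ∎
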